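# Private Weak-to-Strong GAN Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Private synthetic data are meant to let analysts run their usual procedures, but the standard guarantees concern averages of single-record statistics. We prove a boosting theorem for arbitrary procedures. Call a private GAN *weak* if, on reweightings of the data, no efficient discriminator separates its samples from real ones almost perfectly. We propose *Private record-by-record boosting (Private RRB)*, which turns any weak GAN into a private synthetic dataset of $k$ records that passes a given black-box test nearly as often as a real sample. The test may train models on the synthetic records and compare them with $k$ fresh real ones. A single release can also reproduce the behavior of many such analyses at once. If the weak GAN trains on $n_0$ records, the method runs in polynomial time and uses $\tilde O(k^2\sqrt{1+n_0}/\varepsilon+kn_0)$ records at constant accuracy. We show that $k^2/\varepsilon$ and $kn_0$ are both necessary up to logarithmic factors. In particular, post-processing a fixed generator that covers the data has sample complexity $\tilde\Theta(k^2/\varepsilon)$.

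## 1 Introduction

Agencies that hold personal records increasingly protect them with *differential privacy* (Dwork et al., 2006). Synthetic data are an attractive form of release because they fit the tools that researchers already use. Ideally, a regression, a hypothesis test or a random forest would behave on synthetic records as it would on a real sample.

Private GANs rarely reach this standard. Neunhoeffer, Wu and Dwork (2021) proposed to repair them by *post-GAN boosting* (PGB), which reweights generated samples to fool the discriminators stored during training. Their analysis leaves two gaps.

First, it assumes that the generated samples already cover every real record. They point out that this assumption is strong, and that boosting methods which retrain on the missed records may be hard to make private.

Second, it controls only the average of each stored discriminator. Their experiments measure regressions, classifiers trained on synthetic data and tested on real data, and pMSE (Snoke et al., 2018), which fits a new discriminator to the two datasets. All of these are nonlinear functions of an entire dataset.

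In this paper, we close both gaps, in the spirit of weak-to-strong learning (Schapire, 1990). We start from a private GAN that may miss most of the data and produce mostly unrealistic samples. We require only that, on reweightings of the data, efficient discriminators fall short of perfection by an inverse polynomial. We obtain a dataset that passes any given efficient test nearly as often as real data. Some assumption is needed, since private synthetic data are cryptographically hard to produce in general (Ullman and Vadhan, 2011).

To derive Private RRB, we start from real datasets and replace their records one at a time by common synthetic records. The test itself scores each candidate replacement, so no additional discriminator is trained. We train the weak GAN on real records that score well, and then select one of its samples.

Two ideas keep the cost low. We penalize candidates that move individual scores sharply, so that the privacy loss on the scoring data grows only polylogarithmically with the number of rounds. We also randomize how selective the training step is. This reproduces the effect of rare records while inspecting, on average, only polylogarithmically many real records per training example.

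Finally, we prove lower bounds. A test holding $k$ real records forces $\Omega(k^2/\varepsilon)$ private records, whatever the running time. Without real records in the test, the same bound holds for black-box methods whose work is subquadratic in the density ratio between data and generator. The factor $k$ multiplying $n_0$ is necessary as well.

**Related work.** Private multiplicative weights (Hardt and Rothblum, 2010), PGB and oracle-efficient methods (Neel et al., 2019; Vietri et al., 2020) preserve linear queries. Ullman (2015) treats convex minimization. Dwork et al. (2010) boost synopses that are already accurate on most low-sensitivity queries. Feldman and Steinke (2017) answer arbitrary $k$-sample estimators on a finite domain $\mathcal X$ from about $k^{3/2}\sqrt{\log|\mathcal X|}$ records, in time exponential in $k$. Their estimators do not compare synthetic with real data. Linder et al. (2025) and Steinke and Steinke (2025) privatize scalar black-box statistics.

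Afzali et al. (2026) sample privately from any class that can be learned to total variation error about $1/k$. Block et al. (2024) learn privately from public samples of bounded density ratio, given an empirical risk minimization oracle. Tolstikhin et al. (2017) and Zhong et al. (2019) boost generators without privacy. To our knowledge, no earlier work boosts a weak private generator against arbitrary tests.

We use several known ideas. These are the method of conditional expectations, disjoint "teachers" (Nissim et al., 2007; Papernot et al., 2017), and generalization from privacy (Dwork et al., 2015). Charging a sequence of exponential mechanisms by each participant's total contribution comes from Gupta et al. (2010). Retiring participants on an individual budget follows Feldman and Zrnic (2021). Our first lower bound uses a birthday test like that of Arora and Zhang (2017).

## 2 Preliminaries

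Let $\mathcal X$ be the data domain and $p$ an unknown distribution on it. Accuracy is proved for $n$ independent draws from $p$. Privacy is proved for all datasets. The parameters $\varepsilon,\delta,\alpha,\theta,\sigma$ lie in $(0,1)$.

Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions. Closeness is preserved by post-processing and by mixing.

**Definition 1 (Differential Privacy (DP)).** An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one record.

The *exponential mechanism* (McSherry and Talwar, 2007) selects an entry $x$ of a list $B$ with probability proportional to $e^{\lambda S(x)}$. The selected score falls more than $\zeta$ below the maximum with probability at most $|B|e^{-\lambda\zeta}$.

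### 2.1 Weak Private GAN

A training algorithm $\mathcal W$ maps $n_0$ records to a generator, meaning a distribution $g$ from which we can sample. We identify a binary discriminator with the set $H\subseteq\mathcal X$ that it accepts as real.

**Definition 2 (Weak GAN).** $\mathcal W$ is *$(\theta,\sigma)$-weak* on a distribution $q$ against a family $\mathcal H$ if every $H\in\mathcal H$ with $q(H)\ge1-\theta$ satisfies
$$\Pr_{X\sim q^{n_0},\ g\sim\mathcal W(X)}\big[g(H)\ge\sigma\big]\ge\tfrac12 .$$

In the post-GAN game of Neunhoeffer et al., the discriminator's payoff $q(H)+1-g(H)$ is $1$ for random guessing and $2$ for perfect separation. A GAN that holds this payoff to $2-2\sigma$ with probability $1/2$ is $(\sigma,\sigma)$-weak.

We will need Definition 2 for all reweightings $q\le\kappa p$, for a specified $\kappa$. A fixed generator is the case $n_0=0$. For example, if $p\le g/\sigma_0$, then $g$ is $(1/2,\sigma_0/(2\kappa))$-weak on these reweightings against all sets. The uniform distribution on a pool $B$ containing the support of $p$ is $(1/2,1/|B|)$-weak.

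## 3 Private Record-by-Record Boosting

### 3.1 Tests of a Whole Dataset

A *test* is a possibly randomized function $F:\mathcal X^k\times\mathcal X^{k'}\to[0,1]$, available as a black box. It receives a candidate dataset and $k'\ge0$ fresh real records. Write
$$V(Y)=\mathbb E_{Z\sim p^{k'}}F(Y,Z),\qquad V^*=\mathbb E_{Y\sim p^k}V(Y).$$
Our goal is a private $Y$ with $\mathbb E\,V(Y)\ge V^*-\alpha$. We assume nothing about the sensitivity or structure of $F$. For example, $F$ may train a network on $Y$ and return its accuracy on $Z$, or accept when a two-sample test finds no difference.

Let $\mathcal H(F,\ell)$ consist of the discriminators that classify $x$ using $\ell$ evaluations of $F$ and $O(\ell)$ arithmetic operations and comparisons. The inputs to $F$ are formed from $x$ and hard-wired records and seeds.

### 3.2 Boosting via Record Replacement

We form $t$ *teachers*. Teacher $j$ holds a set $T_j$ of $m$ records and a tuple $Z_j$ of $k'$ further records. To value a synthetic prefix $y=(y_1,\dots,y_i)$, it completes $y$ with $k-i$ distinct entries of $T_j$, permutes the result, and applies $F(\cdot,Z_j)$.

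Let $G_j(y)\in[0,1]$ be the average over $km$ independent uniformly random completions and permutations. The indices, permutations and seeds for each prefix length are drawn in advance. Thus $G_j$ is a fixed function throughout the algorithm.

The parameters are
$$
\begin{aligned}
&\zeta=\frac{\alpha}{100k},&&c=\frac{\alpha}{20(1+\ln k)},&&m=\Big\lceil\frac{3600k}{\alpha^2}\Big\rceil,\\
&\kappa=\Big\lceil\frac{\ln(32/\theta)}{\zeta}\Big\rceil,&&\bar\mu=2\ln\frac{32}\theta\,\ln\frac1\zeta,&&b=\frac{2\bar\mu}{c},\\
&R=\lceil6\ln(1/\zeta)\rceil,&&M=R\lceil2/\sigma\rceil,&&J=\Big\lceil\frac5{\zeta^2}\ln\frac{32}{\theta\sigma}\Big\rceil,\\
&\varepsilon_0=\frac{\varepsilon\alpha}{20},&&\delta_0=\delta\zeta,&&\Lambda=\ln(2/\delta_0),\\
&K=10(1+Rn_0)(b+\Lambda),&&\eta=\frac{\varepsilon_0}{16\Lambda\sqrt K},&&t=\Big\lceil\frac{\ln(32\kappa M/\theta)}{\eta\zeta}\Big\rceil .
\end{aligned}
$$

**Algorithm 1: Private Record-by-Record Boosting**

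**Initialize.** Give the teachers disjoint records, make them all active, and set their counters to zero. Randomly shuffle a *reserve* of $(t+Rn_0)\lceil10k\bar\mu/\alpha\rceil$ further records. Batches are read from the reserve consecutively and never reused.

Draw $U_1,\dots,U_k$ independently and uniformly from $[\zeta,1]$, and set $\mu_i=\lceil\ln(32/\theta)/U_i\rceil$. If $\sum_i\mu_i>10k\bar\mu/\alpha$, abort with a fixed output.

**For** $i=1,\dots,k$:

1. **Score.** Define
$$\Delta_{j,i}(x)=G_j(y_1,\dots,y_{i-1},x)-G_j(y_1,\dots,y_{i-1}).$$
Let $s_{j,i}=\Delta_{j,i}-c\Delta_{j,i}^2$ for active teachers and $s_{j,i}=0$ for the others. Every selection in this round uses the exponential mechanism with weights $\exp(\eta\sum_js_{j,i}(x))$.
2. **Train.** Repeat $R$ times: take $n_0$ batches of $\mu_i$ reserve records, select one record from each, run $\mathcal W$ on the selected records, and draw $\lceil2/\sigma\rceil$ samples from its generator.
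3. **Select.** Choose $y_i$ from the $M$ generated samples.
4. **Audit.** Each teacher $j$ takes its own batch of $\mu_i$ reserve records. Let $a_{j,i}$ be the maximum of $\Delta_{j,i}^2$ on that batch. An active teacher adds $\Delta_{j,i}(y_i)^2+a_{j,i}$ to its counter, and retires if the counter reaches $2b$.

**Output** $y_1,\dots,y_k$ in uniformly random order.

The audit lets a teacher estimate its influence on the training step. It uses separate records so that the training records affect the output only through $\mathcal W$.

**Theorem 1 (Privacy Guarantee).** If $\mathcal W$ is $(\varepsilon,\delta)$-DP, then Algorithm 1 is $(\varepsilon,\delta)$-DP for every test $F$, whether or not $\mathcal W$ is weak.

**Theorem 2 (Weak-to-Strong Boosting).** Suppose $\mathcal W$ is $(\theta,\sigma)$-weak on every distribution $q\le\kappa p$ against $\mathcal H(F,Jkm)$. Then the output of Algorithm 1 satisfies
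$$\mathbb E\,V(Y)\ge V^*-\alpha .$$
The algorithm uses
$$n=\tilde O\left(\frac{k(k+k')\sqrt{1+n_0}}{\varepsilon\alpha^{9/2}}+\frac{kn_0}{\alpha}\right)$$
records and $O(k\log(2k/\alpha))$ runs of $\mathcal W$. It makes $\mathrm{poly}(n)/\sigma$ evaluations of $F$, generator calls and arithmetic operations.

Here $\tilde O$ hides factors polylogarithmic in $k/(\alpha\delta\theta\sigma)$. The weakness of the GAN therefore enters the sample size only logarithmically. The discriminator size $Jkm$ does not depend on $n_0$, so the weak GAN may use as many records as it needs against discriminators of that size.

We sketch the argument and give full proofs in the appendix. A fresh real record has expected score almost zero. Step 2 trains on records in roughly the top $U_i$ fraction of scores, and a weak GAN must occasionally generate a record that scores as well. Since $U_i$ is almost uniform, the selected sample scores nearly as well on average as a real record. Summing over rounds gives accuracy. For privacy, we show that a teacher's loss is governed by the sum of its squared scores on the selected records, which its counter controls.

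**Post-processing a fixed generator.** Suppose $g$ is public or was trained privately on separate records, and $p\le g/\sigma_0$. Then no training is needed. For constant $\alpha$ and $k'\le k$, Theorem 2 uses $\tilde O(k^2/\varepsilon)$ records and time nearly linear in $1/\sigma_0$.

**Extension to many analyses.** One test can enforce two-sided agreement for a whole collection of analyses.

**Corollary 3 (Arbitrary Analyses).** Let $A_1,\dots,A_N:\mathcal X^k\times\mathcal X^k\to[0,1]$ be black boxes, and let $T=\lceil8\ln(200N)/\alpha^2\rceil$. There is a test $F$, computed with $2NT$ calls to them, with the following property. If $\mathcal W$ satisfies the hypotheses of Theorems 1 and 2 for $F$ at accuracy $0.01$, then Algorithm 1 privately releases datasets $Y^1,\dots,Y^T\in\mathcal X^k$ such that, with probability at least $0.97$,
$$\max_{l\le N}\left|\frac1T\sum_{\tau=1}^T\mathbb E_{Z\sim p^k}A_l(Y^\tau,Z)-\mathbb E_{X,Z\sim p^k}A_l(X,Z)\right|\le\alpha .$$
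It uses $\tilde O\big((kT)^2\sqrt{1+n_0}/\varepsilon+kTn_0\big)$ records.

An analyst who picks one released dataset at random thus obtains nearly the true rejection probability for every listed hypothesis test. The same holds for the distribution function of every listed estimator at the listed thresholds. The list may contain all programs of length $O(\log k)$, cut off at a given polynomial time, and the reduction remains polynomial.

## 4 Lower Bounds

All instances below have $V^*\ge0.99$. An algorithm *solves* a family of instances if its output has $\mathbb E\,V(Y)\ge3/4$ on each. It must be private for every fixed test in the family.

**Theorem 4 (Optimality).** Fix an integer $r\ge2$ and let $k$ be sufficiently large. The following bounds hold for $(\varepsilon,\delta)$-DP algorithms on $n$ records with $\delta\le1/(100n)$.

**(a)** Let $k'$ be sufficiently large. There are a fixed test and a fixed generator $g$ for which solving a family of instances with $p\le2g$ requires $n=\Omega(kk'/\varepsilon)$, regardless of running time.

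**(b)** Let $k'=0$ and $\sigma_0\le1/4$. There are a fixed generator $g$ and a family with $p\le g/\sigma_0$ that requires $n=\Omega_r(k^{r/(r-1)}/\varepsilon)$ whenever the number $Q$ of evaluations of $F$ satisfies $Q+1\le(16\sigma_0)^{-r}/10$.

**(c)** Let $k'=0$, and let $L,Q\ge1$ be integers. There is a family for which $Q$ evaluations require $n=\Omega(kL/\varepsilon)$. Yet one $(\varepsilon,\delta)$-DP training algorithm with $n_0=O(L\log(1/\delta)/\varepsilon)$ is weak on all reweightings of its instances against all sets, with $\theta=\sigma=1/(2L+2)$.

Part (a) matches Theorem 2 for a fixed generator, constant $\alpha$ and $k'\ge k$. It also shows that the quadratic dependence on $k$ in Corollary 3 is necessary. Part (b) with $r=2$ gives the same quadratic bound when $k'=0$, for methods that, like ours, run in time nearly linear in $1/\sigma_0$. Part (c) shows that the term $kn_0$ is necessary up to $\log(1/\delta)$.

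We do not know whether the factor $\sqrt{1+n_0}$ is needed, or whether the tradeoff in (b) can be attained for $r\ge3$. We have not optimized the dependence on $\alpha$ or evaluated the method empirically.

## A Proofs

### A.1 Proof of the Privacy Guarantee

The first lemma charges a sequence of exponential mechanisms only for the outcomes that occur.

**Lemma 5.** Let $P,Q$ be laws of a finite sequence $(w_h)$ of finitely valued choices. Suppose that
$$P(w_h\mid w_{<h})\propto Q(w_h\mid w_{<h})\,e^{u_h},$$
where $u_h$ is a function of $w_{\le h}$ with $|u_h|\le\varepsilon_0/(8\Lambda)$. Then every event $E$ satisfies
$$P(E)\le e^{\varepsilon_0}Q(E)+e^{-\Lambda}+P\Big(\sum_hu_h^2>\frac{\varepsilon_0^2}{12\Lambda}\Big).$$
The same holds with $P$ and $Q$ exchanged.

*Proof.* Let $a=2\Lambda/\varepsilon_0\ge1$, so $|au_h|\le1/4$. Condition on $w_{<h}$, and write $\bar u=\mathbb E_Pu_h$ and $v=\mathbb E_Pu_h^2$. The log likelihood ratio of this step is
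$$\rho_h=u_h+\ln\mathbb E_Pe^{-u_h}.$$
For $|x|\le1/4$ we have $e^{-x}\le1-x+x^2$ and $e^{x-3x^2}\le1+x-x^2$. The latter follows from $\ln(1+z)\ge z-z^2$ at $z=x-x^2$. Therefore
$$\mathbb E_P\,e^{a\rho_h-3a^2u_h^2}\le e^{a\bar u-a^2v}\,e^{-a\bar u+av}\le1 .$$
Iterating gives $\mathbb E_P\exp(a\sum_h\rho_h-3a^2\sum_hu_h^2)\le1$.

If $\sum_h\rho_h>\varepsilon_0$ and $\sum_hu_h^2\le\varepsilon_0^2/(12\Lambda)$, the exponent exceeds $2\Lambda-\Lambda$. By Markov's inequality this has probability at most $e^{-\Lambda}$, which proves the claim. For the reverse direction, replace $u_h$ by $-u_h$. ∎

Call teacher $j$ *muted* if its scores are omitted from all selections. It still computes its scores and counter, and still takes its audit batches.

**Lemma 6.** Fix the dataset, the teachers' random choices, and values of $U_1,\dots,U_k$ that do not cause an abort. Optionally, also fix the position of one record in the shuffled reserve. The laws of $(y_1,\dots,y_k)$ with and without teacher $j$ muted are $(\varepsilon_0,\delta_0)$-close.

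*Proof.* First fix the entire shuffle and all coins of $\mathcal W$ and its generators. A run is then determined by the indices chosen in Steps 2 and 3. Lemma 5 applies with $u_h=\eta s_{j,i}(x)$, where $x$ is the selected candidate, because
$$|u_h|\le2\eta|\Delta_{j,i}(x)|\le\varepsilon_0/(8\Lambda).$$
Now average its conclusion over the shuffle and the coins. We have $4\eta^2K\le\varepsilon_0^2/(12\Lambda)$ and $2e^{-\Lambda}=\delta_0$. It therefore suffices to show, under both laws, that
$$\Pr\Big[\sum_hu_h^2>4\eta^2K\Big]\le e^{-\Lambda}.\tag{1}$$

The counter never exceeds $2b+2$. Hence Step 3 contributes at most $4\eta^2(2b+2)$ in total, which proves (1) when $n_0=0$.

For $n_0>0$, let $f_i$ be the average, over the $Rn_0$ training batches of round $i$, of the maximum of $\Delta_{j,i}^2$ on the batch. If $j$ is active, Step 2 of this round contributes at most $4\eta^2Rn_0f_i$.

Call a round *regular* if $j$ is active at its start and none of its batches contains the fixed position. This is determined by the earlier rounds, as is $\Delta_{j,i}$. Given the earlier rounds, the unread records are uniformly arranged in the remaining free positions. All batches of a regular round therefore have the same conditional law.

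It follows that $f_i,a_{j,i}\in[0,1]$ have the same conditional mean, say $v_i$. By Cauchy–Schwarz and convexity,
$$\mathbb E\big[e^{f_i/4-a_{j,i}}\mid\text{past}\big]\le\sqrt{\big(1+(e^{1/2}-1)v_i\big)\big(1-(1-e^{-2})v_i\big)}\le1 .$$
Markov's inequality now shows that, except with probability $e^{-\Lambda}$, the sum of $f_i$ over regular rounds is at most $4(2b+2)+4\Lambda$. At most one active round is not regular. On this event,
$$\sum_hu_h^2\le4\eta^2\big(2b+2+Rn_0(8b+4\Lambda+9)\big)\le4\eta^2K .\qquad∎$$

*Proof of Theorem 1.* Consider two datasets that differ in one record. Fix the $U_i$, the teachers' random choices, and the position of the changed record. These are all independent of the data values. If the algorithm aborts or never reads that position, the outputs have the same law.

Suppose the record belongs to $T_j$, to $Z_j$ or to an audit batch of teacher $j$. With $j$ muted, both datasets give the same output law. Two applications of Lemma 6 show that the actual outputs are $(2\varepsilon_0,(1+e^{\varepsilon_0})\delta_0)$-close, and hence $(\varepsilon,\delta)$-close.

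Otherwise the record belongs to a training batch. Condition on the shuffle, on the history before the corresponding run of $\mathcal W$, and on the other inputs to that run. Any two outcomes of the remaining selection give inputs to $\mathcal W$ that differ in at most one record. So the two laws of its generator are $(\varepsilon,\delta)$-close. The rest of the algorithm depends on this batch only through that generator. ∎

### A.2 Proof of Weak-to-Strong Boosting

We first show that a fresh real record changes a teacher's value only slightly.

**Lemma 7.** Fix a prefix $y$ of length $k-d$, where $1\le d\le k$. Let $G$ be the value function of a teacher with independent records from $p$, and put $\Delta(x)=G(y,x)-G(y)$. Then
$$\mathbb E\,\big|\mathbb E_{x\sim p}\Delta(x)\big|\le\frac{3}{2\sqrt{dm}},\qquad\mathbb E\,\mathbb E_{x\sim p}\Delta(x)^2\le\frac1d .$$

*Proof.* Condition on the teacher's tuple $Z$. Let $h(x_1,\dots,x_d)$ be the mean of $F(\cdot,Z)$ over permutations of $(y,x_1,\dots,x_d)$ and over seeds. This function is symmetric and takes values in $[0,1]$.

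The decomposition of Hoeffding (1948) gives $h=\sum_{I\subseteq[d]}h_{|I|}(x_I)$, where each $h_l$ with $l\ge1$ is symmetric and has mean zero in each argument. Terms on different sets of independent variables are orthogonal. Thus the numbers $\nu_l=\binom dl\mathbb Eh_l^2$ satisfy $\sum_{l\ge1}\nu_l=\operatorname{Var}h\le1/4$.

Let $\mathsf U$ average a function over tuples of distinct entries of the teacher's $m$ records. With exact averages in place of sampled ones, the increment would be
$$\Delta^*(x)=\mathsf U\,h(x,\cdot)-\mathsf U\,h=\sum_{l=1}^d\binom{d-1}{l-1}\big(\mathsf U\,h_l(x,\cdot)-\mathsf U\,h_l\big).$$
The terms $\mathsf U\,h_l(x,\cdot)$ have mean zero in $x$. We use orthogonality, the identity $\binom{d-1}{l-1}=\frac ld\binom dl$, and $d/m\le1/4$ to obtain
$$\mathbb E(\mathbb E_x\Delta^*)^2=\sum_l\frac{l^2}{d^2}\frac{\binom dl}{\binom ml}\nu_l\le\frac1{dm}\sum_ll^24^{1-l}\nu_l\le\frac1{4dm},$$
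$$\mathbb E(\Delta^*-\mathbb E_x\Delta^*)^2=\sum_l\frac ld\frac{\binom{d-1}{l-1}}{\binom m{l-1}}\nu_l\le\frac1d\sum_ll\,4^{1-l}\nu_l\le\frac1{4d}.$$
Each sampled average has conditional variance at most $1/(4km)$, so $\|\Delta-\Delta^*\|_2\le1/\sqrt{dm}$. Both claims follow from the triangle inequality and $m\ge9$. ∎

Next we show that a weak GAN supplies a record that is nearly as good as a real one. For now, remove the abort and enlarge the reserve so that it never runs out. Lemma 6 holds for this version with the same proof.

**Lemma 8.** Condition on the teachers and all rounds before $i$, and let $S=\frac1t\sum_js_{j,i}$. Then
$$\mathbb E\,S(y_i)\ge\mathbb E_{x\sim p}S(x)-13\zeta .$$

*Proof.* The function $S$ takes values in $[-2,1]$. For $u\in(0,1)$, define the upper quantile
$$z(u)=\sup\{z:p(S\ge z)\ge u\}.$$
Then $p(S\ge z(u))\ge u$ and $\int_0^1z(u)\,du=\mathbb E_pS$. The law of $U_i$ is within total variation distance $\zeta$ of uniform on $[0,1]$, so
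$$\mathbb E\,z(U_i)\ge\mathbb E_pS-3\zeta.\tag{2}$$

Fix $U_i$ and write $z=z(U_i)$. The records selected in Step 2 are independent with a common law $q$. Each is one of $\mu_i$ draws from $p$, so $q\le\mu_ip\le\kappa p$.

A batch contains no record with $S\ge z$ with probability at most $e^{-\mu_iU_i}\le\theta/32$. Its selection loses more than $\zeta$ with probability at most $\kappa e^{-\eta t\zeta}\le\theta/32$. Hence
$$q(S\ge z-\zeta)\ge1-\theta/16 .$$

To obtain a small discriminator, let $\hat S$ average the scores of $J$ teachers sampled with replacement. This sample is used only in the analysis. For each $x$, Hoeffding's inequality gives
$$\Pr\big[|\hat S(x)-S(x)|>\zeta\big]\le2e^{-2J\zeta^2/9}\le\theta\sigma/16 .$$
The set $H=\{\hat S\ge z-2\zeta\}$ belongs to $\mathcal H(F,Jkm)$, and $\mathbb E\,q(H^c)\le\theta/8$. So $q(H)\ge1-\theta$ with probability at least $7/8$.

Let $g$ be the generator from one run of $\mathcal W$. It is independent of $H$, so Definition 2 gives $g(H)\ge\sigma$ with probability at least $7/16$. Moreover,
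$$\mathbb E\,g\big(H\cap\{S<z-3\zeta\}\big)\le\sigma/16,$$
so this mass exceeds $\sigma/2$ with probability at most $1/8$. Therefore $g(S\ge z-3\zeta)\ge\sigma/2$ with probability at least $5/16$.

Each repetition thus generates a sample with $S\ge z-3\zeta$ with probability at least $\frac5{16}(1-e^{-1})>\frac16$. All $R$ independent repetitions fail with probability at most $\zeta$. Step 3 loses more than $\zeta$ with probability at most $Me^{-\eta t\zeta}\le\zeta$.

We conclude that $S(y_i)\ge z-4\zeta$ with probability at least $1-2\zeta$. Its conditional mean is then at least $z-10\zeta$, and (2) finishes the proof. ∎

*Proof of Theorem 2.* Write $y=(y_1,\dots,y_k)$ for the sequence before the final permutation.

*Dependence on one teacher.* With teacher $j$ muted, $y$ is independent of $G_j$, so Lemma 7 applies to each of its prefixes. Lemma 6 transfers expectations of $[0,1]$-valued functions of $(G_j,y)$ to the actual run. For $d=k-i+1$, this gives
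$$\mathbb E\,|\mathbb E_p\Delta_{j,i}|\le\frac3{\sqrt{dm}}+\delta_0,\qquad\mathbb E\,\mathbb E_p\Delta_{j,i}^2\le\frac2d+\delta_0.\tag{3}$$

*The total score is nearly nonnegative.* Whether or not $j$ is active,
$$\mathbb E_ps_{j,i}\ge-|\mathbb E_p\Delta_{j,i}|-c\,\mathbb E_p\Delta_{j,i}^2 .$$
Lemma 8 and (3) therefore yield
$$\frac1t\sum_j\mathbb E\sum_is_{j,i}(y_i)\ge-13k\zeta-6\sqrt{k/m}-2c(1+\ln k)-2k\delta_0\ge-0.35\alpha.\tag{4}$$

*The scores telescope.* For each teacher,
$$\sum_is_{j,i}(y_i)\le G_j(y)-G_j(\emptyset)+\mathbf 1\Big\{\sum_ia_{j,i}\ge b\Big\}.\tag{5}$$
This is immediate if the teacher never retires. If it does, its increments while active sum to at most $1-G_j(\emptyset)$. Either the indicator equals one, or its squared increments while active sum to at least $b\ge1/c$. In the latter case the penalty terms subtract at least one. Since $G_j(y)\ge0$, (5) follows in both cases.

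The size and contents of the audit batch in round $i$ are independent of $\Delta_{j,i}$, and $\mathbb E\mu_i\le\bar\mu$. Bounding a maximum by a sum and using (3), we get
$$\mathbb E\sum_ia_{j,i}\le3\bar\mu(1+\ln k).$$
By Markov's inequality, the indicator in (5) has mean at most $0.1\alpha$. Since $\mathbb E\,G_j(\emptyset)=V^*$, (4) and (5) give
$$\frac1t\sum_j\mathbb E\,G_j(y)\ge V^*-0.45\alpha .$$

*The teachers' values generalize.* With $j$ muted, $G_j(y)$ and $V(Y)$ have equal expectations. Applying Lemma 6 once in each direction gives, in the actual run,
$$\mathbb E\,G_j(y)\le e^{2\varepsilon_0}\,\mathbb E\,V(Y)+3\delta_0\le\mathbb E\,V(Y)+0.15\alpha .$$
Thus $\mathbb E\,V(Y)\ge V^*-0.6\alpha$ for the version without an abort. The abort has probability at most $0.1\alpha$ by Markov's inequality. On independent data, the two versions can be coupled to agree whenever it does not occur. This proves accuracy.

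*Resources.* We have $t=\tilde O\big(k\sqrt{1+n_0}/(\varepsilon\alpha^{5/2})\big)$ and
$$n=t(m+k')+(t+Rn_0)\lceil10k\bar\mu/\alpha\rceil,$$
which is the stated bound. There are $kR$ runs of $\mathcal W$. Each teacher values at most $1+kM+n$ prefixes, using $km$ evaluations of $F$ for each. ∎

### A.3 Proof of Corollary 3

The test receives blocks $Y^1,\dots,Y^T$ and fresh real blocks $X^1,Z^1,\dots,X^T,Z^T$, each of size $k$. It accepts if
$$\max_l\Big|\frac1T\sum_\tau\big(A_l(Y^\tau,Z^\tau)-A_l(X^\tau,Z^\tau)\big)\Big|\le\frac\alpha2 .$$
By Hoeffding's inequality, each average deviates from its mean by more than $\alpha/2$ with probability at most $2e^{-T\alpha^2/8}\le1/(100N)$. This holds both when $Y$ is fixed and when it is a real sample.

Hence $V^*\ge0.99$, while every $Y$ that violates the conclusion has $V(Y)\le0.01$. Theorem 2, with sizes $kT$ and $2kT$ and accuracy $0.01$, gives $\mathbb E\,V(Y)\ge0.98$. A violation therefore has probability at most $0.02/0.99<0.03$. ∎

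### A.4 Proof of the Lower Bounds

**Lemma 9.** Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let $p(C)=\pi<1$ with $n\pi\le1/(20\varepsilon)$. For an event $E$, let $P$ be its probability when the input to $\mathcal A$ is drawn from $p^n$, and $P^\circ$ its probability when the input is drawn from $p(\cdot\mid C^c)^n$. Then
$$0.95P^\circ-\delta n\pi\le P\le1.1P^\circ+1.1\delta n\pi .$$

*Proof.* Obtain the first input from the second by independently replacing each record, with probability $\pi$, by a draw from $p(\cdot\mid C)$. The number $I$ of replacements is binomial and independent of the second input. Applying Definition 1 a total of $I$ times gives
$$\mathbb E[e^{-\varepsilon I}]P^\circ-\delta\,\mathbb EI\le P\le\mathbb E[e^{\varepsilon I}]P^\circ+\delta\,\mathbb E[Ie^{\varepsilon(I-1)}].$$
Now $\mathbb Ee^{-\varepsilon I}\ge1-\varepsilon n\pi\ge0.95$ and $\mathbb Ee^{\varepsilon I}\le e^{n\pi(e^\varepsilon-1)}\le1.1$. Finally,
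$$\mathbb E[Ie^{\varepsilon(I-1)}]=n\pi\big(1+\pi(e^\varepsilon-1)\big)^{n-1}\le1.1n\pi .\qquad∎$$

*Proof of Theorem 4(a).* Let $D=\lfloor kk'/100\rfloor$, and let $g$ be uniform on $[D]\times\{\pm1\}$. For a uniformly random $v\in\{\pm1\}^D$, let $p$ be uniform on the records $(a,v_a)$. Then $p\le2g$.

Put $h=\lceil k/2\rceil$. The test accepts if $Y$ has at least $h$ distinct indices and no record of $Y$ appears in $Z$ with the opposite label. A real sample has at most $\binom k2/D$ repeated indices in expectation. By Markov's inequality, $V^*\ge1-k/D\ge0.99$.

Suppose $n\le D/(20\varepsilon)$. From the output, keep one record for each of its first $h$ distinct indices, and keep nothing if it has fewer. Let $N_+$ and $N_-$ count the kept records with correct and incorrect labels.

Conditioned on avoiding index $a$, the data are independent of $v_a$. On such data, $(a,v_a)$ and $(a,-v_a)$ are kept with the same probability $w_a$, averaged over $v$. Lemma 9, summed over $a$, gives
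$$\mathbb EN_+\le1.1\sum_aw_a+1.1\delta n,\qquad\mathbb EN_-\ge0.95\sum_aw_a-\delta n .$$
Since $N_++N_-\le h$, we obtain $\mathbb EN_+\le0.54h$ for large $k$. Thus $\Pr[N_+\ge0.8h]\le0.675$.

Outside this event, either $Y$ has too few indices or it mislabels at least $k/10$ of them. In the latter case, $Z$ misses all mislabeled indices with probability at most $e^{-kk'/(10D)}\le e^{-10}$. Hence $\mathbb E\,V(Y)<3/4$ for some $v$. ∎

*Proof of Theorem 4(b) and (c).* We use one construction, allowing $r=1$. Choose disjoint $r$-subsets $C_1,\dots,C_L$ of $[D]$ uniformly at random. Let $p$ spread mass $\tau$ uniformly over their union and put the remaining mass on an extra point $0$. The test accepts when $Y$ contains some $C_a$ entirely.

We claim that if $n\tau\le L/(20\varepsilon)$ and $D-rL\ge k$, then, averaged over the instance,
$$\mathbb E\,V(Y)\le1.1L(Q+1)\Big(\frac{k}{D-rL}\Big)^r+1.1\delta n.\tag{6}$$

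Fix $a$ and all sets other than $C_a$. Run the algorithm on data conditioned to avoid $C_a$, with a modified test that ignores $C_a$. Its queries and output are independent of $C_a$. Each therefore contains $C_a$ with probability at most
$$\binom kr\Big/\binom{D-rL}r\le\Big(\frac k{D-rL}\Big)^r .$$
The run with the true test is identical until a query contains $C_a$. So, on the conditioned data, the output contains $C_a$ with probability at most $(Q+1)(k/(D-rL))^r$. Lemma 9 with $\pi=\tau/L$ and a union bound over $a$ prove (6).

For (b), take $\tau=1$, let $g$ be uniform on $[D]$, and set
$$L=\Big\lfloor\big(\tfrac16(k/(4r))^r\big)^{1/(r-1)}\Big\rfloor,\qquad D=\lfloor rL/\sigma_0\rfloor .$$
Then $p\le g/\sigma_0$, and $L\ge k$ for large $k$.

In a real sample of Poisson size with mean $k/2$, the support points appear independently, each with probability at least $k/(4rL)$. Such a sample contains no $C_a$ with probability at most $\exp(-L(k/(4rL))^r)\le e^{-6}$. Its size exceeds $k$ with probability tending to zero. Hence $V^*\ge0.99$.

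We have $D-rL\ge rL/(2\sigma_0)$ and $L(k/(rL))^r\le3\cdot8^r$. The right side of (6) is therefore at most
$$3.3(Q+1)(16\sigma_0)^r+0.011<3/4 .$$
Solving the family requires $n>L/(20\varepsilon)=\Omega_r(k^{r/(r-1)}/\varepsilon)$.

For (c), take $r=1$, $\tau=5/k$ and $D=L+10kL(Q+1)$. Then $V^*\ge1-e^{-5}>0.99$, and (6) is below $3/4$. Solving the family requires $n>kL/(100\varepsilon)$.

It remains to give the weak training algorithm. The stability-based histogram (see Vadhan, 2017) is $(\varepsilon,\delta)$-DP and releases only points that occur in its input. It releases any given point with probability at least $0.9$ once that point occurs $C\log(1/\delta)/\varepsilon$ times, for an absolute constant $C$. Let $\mathcal W$ return the uniform distribution on the released points, or the point mass at $0$ if there are none.

Every reweighting $q$ has a point of mass at least $1/(L+1)$, and every $H$ with $q(H)\ge1-\theta$ contains it. With $n_0=O(L\log(1/\delta)/\varepsilon)$ records, this point is released with probability at least $1/2$. When it is, $g(H)\ge1/(L+1)\ge\sigma$. ∎
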